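\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\rem}{\medskip\noindent{\bf Remark.} }

\begin{document}

\title{A short proof for the optimal pricing of priority in a queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Haviv and Winter found the optimal prices for preemptive priority in a
two-class $M/M/1$ queue whose operator requires a unique equilibrium.
Waiting costs are either identical, or observable and drawn from a density.
We give a short proof for both cases. It rests on one inequality, which bounds
a customer's payment by the rank of his or her offer. Inverting the inequality
settles the first case, and expanding it in a geometric series settles the
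second. Uniqueness requires an arbitrarily small discount on the stated
prices. Haviv and Winter mention such a discount in passing, and we show that
it cannot be dropped.
\end{abstract}

\section{Introduction}

A fast lane at an airport, or an express pass at an amusement park, may become
more attractive as more people buy it, since whoever declines is overtaken
more often. A flat fee can then support an equilibrium in which everybody buys
and another in which nobody does. See~\cite{HH}, pp.~83--85, and~\cite{CS} for
general service times. A cautious operator may therefore prefer unequal
prices: low prices attract some customers, and their presence makes others
accept higher ones.

In contract theory this is known as divide and conquer. See~\cite{Segal}
and~\cite{Winter}, where agents are ranked and each is offered just enough to
join, given that the preceding ones do. It is shown in~\cite{Chan} that in a
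weighted potential game the agents should be ranked by their weights.
Worst-equilibrium pricing of a network good for privately informed buyers is
studied in~\cite{HLR}.

Haviv and Winter~\cite{HW} apply this idea to an $M/M/1$ queue with two
preemptive priority classes. Let $f(q)$ be the time saved by priority when a
fraction $q$ of the customers hold it. Their result is that the optimal price
is $f(U)$, with $U$ uniform on $[0,1]$, when all waiting costs equal one, and
$cf(G(c))$ when the waiting cost $c$ is observable and has an absolutely
continuous distribution function $G$.

This note gives a simpler proof. The homogeneous proof in~\cite{HW} argues by
contradiction. It locates the first crossing of two price distributions and
leaves the reader to check that this point yields a second equilibrium. The
heterogeneous proof refers back to that argument. It needs a further step,
however, since the operator can now also choose the order in which the types
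are attracted. We also look for the point at which buying stalls, but we do so
once, using only monotonicity, and record the outcome as a pointwise bound on
payments. Homogeneous optimality then takes two lines. The choice of order is
settled by the fact that the cost of one customer out of $n$ is at most the
largest of the $n$ costs. There is no comparison of crossing points, induction
over customers, discretization or exchange argument, and the only result we
quote is the formula for the mean waiting times.

One point in the statement needs care. At the exact prices, ``all pay'' is
\emph{not} the unique equilibrium, even when indifferent customers pay. Thus
the uniqueness asserted in~\cite{HW} is false if read literally. A parenthesis
in the proof of their Theorem~3.1 says that the prices are meant to be lowered
slightly, and this is the version we prove: uniqueness holds after any fixed
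percentage discount, however small, and no mechanism guarantees more than the
undiscounted revenue. The competing mechanisms may be random or non-monotone,
and need not induce everybody to pay.

Section~2 contains the model and the bound on payments. Homogeneous customers
are treated in Section~3 and heterogeneous ones in Section~4. The theorems are
numbered as in~\cite{HW}.

\section{The model}

Customers arrive at an $M/M/1$ queue at rate $\lambda$ and are served at rate
$\mu$, where $0<\rho=\lambda/\mu<1$. Premium customers preempt ordinary ones.
When a fraction $q$ are premium, the mean times in the system are
$1/[\mu(1-q\rho)]$ for premium and $1/[\mu(1-\rho)(1-q\rho)]$ for ordinary
customers. See~\cite{Haviv}, p.~75. Hence priority saves
\begin{equation}\label{f}
f(q)=\frac{\rho}{\mu(1-\rho)(1-q\rho)}=\sum_{n=1}^{\infty}a_nq^{n-1},
\qquad a_n=\frac{\rho^n}{\mu(1-\rho)},
\end{equation}
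units of time. The function $f$ is positive, continuous and strictly
increasing on $[0,1]$.

Each customer has a waiting cost $C>0$ per unit of time and is offered
priority at a price $P\ge0$. The pairs $(C,P)$ are independent and identically
distributed across customers. A \emph{mechanism} is any conditional
distribution of $P$ given $C$. Write $R=P/C$ for the price in units of time.

A strategy gives the probability of paying as a function of $(C,P)$, and
strategies that agree almost surely are identified. A strategy under which a
fraction $q$ pay is an \emph{equilibrium} if customers with $R<f(q)$ pay and
customers with $R>f(q)$ do not. We denote by $Y$ the amount actually paid,
which is $P$ or $0$, and call $\E(Y)$ the \emph{revenue}. In~\cite{HW}
indifferent customers are assumed to pay. Our results hold with or without
this convention: the equilibria we construct obey it, and our proof of
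uniqueness does not use it.

Let $H(r)=\P(R<r)$. The next lemma gives an equilibrium in which nobody pays
more than priority would be worth if only the customers with a smaller $R$
bought it.

\begin{lemma}\label{key}
Every mechanism has an equilibrium of the form ``pay if and only if
$R\le f(q^*)$'', with $q^*\in[0,1]$, such that
\begin{equation}\label{bound}
r\le f(H(r))\qquad\text{for all } r\le f(q^*).
\end{equation}
\end{lemma}

\begin{proof}
The demand $D(t)=\P(R\le f(t))$ is nondecreasing. Let $q^*$ be the infimum of
the set $A=\{t\in[0,1]:D(t)\le t\}$, which contains $1$. For every $t\in A$ we
have $D(q^*)\le D(t)\le t$, so $D(q^*)\le q^*$. Applying $D$ gives
$D(q^*)\in A$. Hence $D(q^*)=q^*$, and the stated strategy is an equilibrium.

If $f(H(r))<r$, then $D(H(r))\le\P(R<r)=H(r)$. Thus $q^*\le H(r)$ and
$f(q^*)<r$, which proves~(\ref{bound}).
\end{proof}

The first paragraph of the proof is Tarski's construction of a least fixed
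point~\cite{Tarski}. The equation $D(q)=q$ is familiar from Granovetter's
threshold model~\cite{Gran}.

\section{Optimal prices: Homogeneous customers}

In this section $C=1$, so that $R=P$. Let $F$ be the cumulative distribution
function (CDF) of $f(U)$, where $U$ is uniform on $[0,1]$. It is continuous,
and on its support it is the inverse of $f$:
\[
F(p)=\frac1\rho-\frac{1}{\mu(1-\rho)p},\qquad f(0)\le p\le f(1).
\]
Its mean is
\begin{equation}\label{mean}
\int_0^1f(u)\,du=-\frac{\log(1-\rho)}{\mu(1-\rho)}.
\end{equation}

\begin{theorem}\label{pay}
Let $C=1$ and let the price have the CDF $F$.
\begin{enumerate}
\item[(i)] Fix $p\in[f(0),f(1)]$. If all customers charged less than $p$ pay,
then paying is a best response for a customer charged $p$, whatever the others
do. It is the only best response unless almost all customers charged more than
$p$ decline.
\item[(ii)] ``All pay'' is an equilibrium. If all prices are multiplied by any
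$\theta\in(0,1)$, it is the unique equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q$ be the fraction who pay. In (i) we have $q\ge F(p)$, so $f(q)\ge p$,
with equality only if $q=F(p)$. In (ii), ``all pay'' is an equilibrium because
no price exceeds $f(1)$. An equilibrium with $q<1$ under the discounted prices
would give
\[
q\ge F(f(q)/\theta)>F(f(q))=q,
\]
which is impossible.
\end{proof}

Letting $\theta\uparrow1$, the operator approaches the revenue~(\ref{mean}) in
a unique equilibrium. The next theorem shows that this is optimal.

\begin{theorem}\label{opt}
Let $C=1$. Every mechanism has an equilibrium in which $\P(Y\le p)\ge F(p)$
for all real $p$, and whose revenue is therefore at most~(\ref{mean}). In
particular, if ``all pay'' is the unique equilibrium, then the CDF of the
price is at least $F$ everywhere.
\end{theorem}

\begin{proof}
Take the equilibrium of Lemma~\ref{key}. If $p>f(q^*)$, then $\P(Y\le p)=1$.
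Otherwise, applying $F$ to~(\ref{bound}) gives $F(p)\le H(p)\le\P(Y\le p)$.
\end{proof}

\rem The discount in Theorem~\ref{pay}(ii) is needed. Without it,
$D(q)=F(f(q))=q$ for every $q\in[0,1]$, so every fraction of premium customers
occurs in some equilibrium. For example, if nobody pays, then priority is
worth $f(0)$, and almost every customer is charged strictly more than that.

\section{Optimal prices: Heterogeneous customers}

Now let $C$ have a density $g$ and a CDF $G$. No other assumption is made on
$C$, and expectations may be infinite.

\begin{theorem}\label{het}
Charge a customer whose waiting cost is $c$ the price
\begin{equation}\label{price}
cf(G(c))=\frac{\rho c}{\mu(1-\rho)(1-G(c)\rho)}.
\end{equation}
\begin{enumerate}
\item[(i)] ``All pay'' is an equilibrium. If all prices are multiplied by any
$\theta\in(0,1)$, it is the unique equilibrium.
\item[(ii)] Every mechanism has an equilibrium whose revenue is at most
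$V=\E[Cf(G(C))]$, the mean of the price~(\ref{price}).
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The equilibrium conditions involve only $R$. Since $G(C)$ is uniform,
$R=f(G(C))$ has the CDF $F$, and the proof of Theorem~\ref{pay}(ii) applies
unchanged.

(ii) Fix any mechanism. In the equilibrium of Lemma~\ref{key} we have
$Y\le Cf(H(R))$. Draw $n$ independent customers $(C_i,R_i)$. Given
$(C_i,R_i)$, the probability that $R_i$ strictly exceeds all the other ratios
is $H(R_i)^{n-1}$. This happens for at most one $i$, so
\begin{equation}\label{max}
n\,\E[CH(R)^{n-1}]
=\E\sum_{i=1}^nC_i\mathbf 1\{R_i>R_j\text{ for all }j\ne i\}
\le\E\max_{i\le n}C_i .
\end{equation}
The maximum has the density $nG^{n-1}g$, so the right-hand side equals
$n\,\E[CG(C)^{n-1}]$. Multiply by $a_n/n$ and sum these nonnegative terms over
$n$. By~(\ref{f}),
\[
\E(Y)\le\E[Cf(H(R))]\le\E[Cf(G(C))].\qedhere
\]
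\end{proof}

Letting $\theta\uparrow1$ in (i), and reading the series off the proof of
(ii), we obtain the optimal revenue.

\begin{corollary}\label{cor}
If $C$ has a density, the supremum of the revenue over all mechanisms with a
unique equilibrium is
\begin{align}
V&=\frac{\rho}{\mu(1-\rho)}\int_0^\infty\frac{c\,g(c)}{1-G(c)\rho}\,dc\notag\\
 &=\frac{1}{\mu(1-\rho)}\sum_{n=1}^\infty\frac{\rho^n}{n}\,
   \E\max_{i\le n}C_i.\label{series}
\end{align}
The supremum is the same over all mechanisms, each judged by its worst
equilibrium. Since $0\le G\le1$, it lies between $f(0)\E(C)$ and $f(1)\E(C)$.
\end{corollary}

\rem Inequality~(\ref{max}) does not need a density, so the
series~(\ref{series}) bounds the worst-equilibrium revenue for every
distribution of $C>0$. For $C=1$ it is the logarithmic series
for~(\ref{mean}). The two revenue formulas of~\cite{HW} are thus instances of
a single one.

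\rem Part (ii) of Theorem~\ref{het} cannot be proved by comparing prices type
by type. The prices $\theta cf(1-G(c))$ also make ``all pay'' the unique
equilibrium, and for $\theta>1-\rho$ they exceed~(\ref{price}) for the
customers with the lowest costs. The standard tool for comparing such
orderings is the rearrangement inequality (\cite{HLP}, Chapter~X). Because the
coefficients in~(\ref{f}) are positive, the case needed here reduces
to~(\ref{max}). That is the observation, familiar from auction theory, that
the winner's value is at most the highest value.

\rem If $C=1$, or if $C$ has a density and a finite mean, then no mechanism
earns the value~(\ref{series}) in its worst equilibrium. Optimality must
therefore be understood as a supremum. Indeed, such a mechanism would give
equality in~(\ref{max}) for every $n$, and $Y=Cf(H(R))$ almost surely in the
equilibrium of Lemma~\ref{key}. Equality for $n=2$ forces $\P(R_1=R_2)=0$, so
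$H(R)$ is uniform. Since $Y>0$, everybody pays and $R=f(H(R))$. Thus $R$ has
the CDF $F$, and ``nobody pays'' is an equilibrium too, a contradiction.

\end{document}
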